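# $Q$-LEARNING WITH VALUE REGULARIZATION CAN NEED EXPONENTIALLY MORE FEATURES THAN WITH WEIGHT DECAY TO CONVERGE ON EVERY MDP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regularizing the last layer of a deep $Q$-learning architecture can make it converge, at the price of a smaller effective discount factor. We determine how much of this loss non-linear features can recover. In our setting the inputs are uniform $d$-bit strings, the samples are i.i.d., and the same features must give convergence on every Markov decision process.

When the shrinkage comes from a penalty on the $Q$-values, an effective discount $\beta\in[\sqrt{(\log d)/d},\,1/10]$ requires $\exp\Theta(\beta d)$ features, and tile coding attains this. When it may come from weight decay, the number is $\exp\Theta(\beta^2d\log(1/\beta))$. At $\beta=c/\sqrt d$, with $c$ a large constant, the two numbers are $\exp(d^{1/2-\Theta(1/c^2)})$ and $d^{\Theta(c^2)}$. The results concern the stochastic algorithm and allow non-stationary features that converge.

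## 1 INTRODUCTION

$Q$-learning (Watkins & Dayan, 1992) can diverge once its table is replaced by a function approximator (Baird, 1995; Tsitsiklis & Van Roy, 1996). The classical examples use badly chosen features. A deep architecture chooses its own features, so one may hope that good hidden layers make stability cheap.

The paper *$Q$-learning with regularization converges with non-linear non-stationary features*, cited below as [QR], gives a setting in which to test this hope. Its hidden layers are trained separately, for example as an auto-encoder. Its last layer has two regularizers: a coefficient $\xi$ on the $Q$-values and a weight decay $\epsilon$. Convergence is guaranteed, whatever the transitions, when $\xi$ is large and $\epsilon$ is small.

Both regularizers shrink the Bellman targets, and so reduce the discount factor that is actually applied. We measure this effective discount on the linear functions of a uniform $d$-bit input. Under the hypotheses of [QR] it is below $1/d$, for every choice of features. We ask how far any features, and any analysis, could raise it while keeping convergence on every Markov decision process (MDP).

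In Section 3, we prove lower bounds on the number of features. They apply to all feature maps, however these are computed. The main bound concerns *value regularization*, the regime of [QR], in which weight decay accounts for at most a factor two of the shrinkage. There, fewer than $\exp(d^{0.49})$ features cannot give an effective discount beyond $O(1/\sqrt d)$. The $d$ raw input bits already achieve that order.

Then, in Section 4, we construct three families of features that match the lower bounds. Together, the two sections give the least number of features as $d\to\infty$.

| Effective discount | Value regularization | Any $\xi\ge1$, $\epsilon>0$ |
|---|---|---|
| $\beta=c/\sqrt d$, fixed $c\ge480$ | $\exp\big(d^{1/2-\Theta(1/c^2)}\big)$ | $d^{\Theta(c^2)}$ |
| $\sqrt{(\log d)/d}\le\beta\le1/10$ | $\exp\Theta(\beta d)$ | $\exp\Theta\big(\beta^2d\log\frac1\beta\big)$ |

The last column is attained by weight decay alone. The MDP in our lower bounds depends on the limiting features. The bounds therefore limit every guarantee that ignores the transitions, as that of [QR] does. They do not exclude features fitted to the transitions of one particular MDP.

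## 2 BACKGROUND

Fix a discount factor $\gamma\in[1/2,1)$ and let $\Omega=\{-1,1\}^d$. A *$d$-bit problem* consists of a finite MDP with bounded rewards, a data distribution $\mu$ on $\mathcal X\times\mathcal A$, and an encoding $\psi:\mathcal X\times\mathcal A\to\Omega$ such that $\psi(X,A)$ is uniform under $\mu$. Its optimal value function is $Q^*$. For a function $f$ on $\Omega$, we abbreviate $f(\psi(x,a))$ to $f(x,a)$.

The learner receives i.i.d. transitions $(x_t,a_t,r_t,x_t')$ with $(x_t,a_t)\sim\mu$. At time $t$ its hidden layers compute features $\phi_t:\Omega\to\mathbb R^K$. The scheme of [QR] is

$$v_{t+1}=v_t+\alpha_t\big(r_t+\gamma\max_{a'}Q_t(x_t',a')-\xi Q_t(x_t,a_t)\big)\phi_t(x_t,a_t)-\alpha_t\epsilon v_t, \tag{1}$$

where $Q_t=\phi_t\cdot\mathrm{Proj}_\rho(v_t)$ and $\mathrm{Proj}_\rho$ is the Euclidean projection onto the ball of radius $\rho$. The learning rates are any fixed positive sequence with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

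Inner products and $L^p$ norms on $\Omega$ refer to the uniform distribution, and logarithms are natural. The characters $\chi_S(x)=\prod_{k\in S}x_k$ form an orthonormal basis, and $\chi_k(x)=x_k$. We identify an operator with its kernel through $Wf(x)=\mathbb E[W(x,Y)f(Y)]$, and use the norms

$$\|W\|_\infty=\max_x\|W(x,\cdot)\|_1,\qquad \|W\|_{2,1}=\big(\mathbb E\|W(X,\cdot)\|_1^2\big)^{1/2}.$$

The first is the operator norm on $L^\infty$.

We use three classical inequalities.

- **Hypercontractivity** (Bonami, 1970). For $0\le\delta\le1$, $\sum_S\delta^{|S|}\langle f,\chi_S\rangle^2\le\|f\|_{1+\delta}^2$.
- **Bernstein's inequality.** A real polynomial $p$ of degree at most $N$ satisfies $|p'(0)|\le(N/b)\max_{[-b,b]}|p|$.
- **The Littlewood–Offord inequality** (Erdős, 1945). A sum of $n$ non-zero reals with independent fair signs takes any given value with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}$.

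## 3 LOWER BOUNDS FOR NON-STATIONARY FEATURES

**Definition 1.** A *design* of width $K$ is a triple $(\phi,\xi,\epsilon)$ with $\phi:\Omega\to\mathbb R^K$, $\|\phi(x)\|\le1$, $\xi\ge1$ and $\epsilon>0$. It is *stable* if every $d$-bit problem has a vector $v^*$ with the following property. For all sufficiently large $\rho$ and all $v_0$, we have $v_t\to v^*$ w.p.1 whenever $\phi_t\to\phi$ w.p.1.

Write $\Phi v=\phi\cdot v$, so that $\Phi^*f=\mathbb E[f\phi]$. Let $\Sigma=\Phi^*\Phi$, with least eigenvalue $\sigma\ge0$, and put

$$\Lambda=\Phi\Phi^*,\qquad \Gamma=\Phi(\xi\Sigma+\epsilon I)^{-1}\Phi^*=\Lambda(\xi\Lambda+\epsilon I)^{-1}.$$

At an equilibrium of equation 1 inside the ball, $Q=\Phi v$ solves

$$Q=\Gamma\mathcal HQ,\qquad \mathcal HQ(y)=\mathbb E\big[R+\gamma\max_{a'}Q(X',a')\mid\psi(X,A)=y\big]. \tag{2}$$

If $\Gamma$ multiplies the target by a scalar $g$, then $Q/g$ solves the Bellman equation with discount $\gamma g$. We therefore measure how much $\Gamma$ shrinks the simplest targets, the input bits.

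**Definition 2.** The *effective discount* of a design is

$$\bar\gamma=\frac\gamma d\sum_{k=1}^d\langle\chi_k,\Gamma\chi_k\rangle\ \le\ \frac\gamma\xi .$$

The design is *value-regularized* if $\epsilon\le\xi\sigma$ or $\bar\gamma\ge\gamma/(2\xi)$.

Features that discard the input are thus charged for it, just as large regularizers are. Theorem 1 of [QR] assumes $\xi>\gamma/\sigma$ and $\epsilon<\xi\sigma-\gamma$, so its designs are value-regularized. Since $K\sigma\le\operatorname{tr}\Sigma\le1$, they satisfy

$$\bar\gamma\le\frac\gamma d\operatorname{tr}\Gamma\le\frac{\gamma K}{\xi d}<\frac1d .$$

**Theorem 1.** *Suppose that a stable design of width $K$ has $\bar\gamma\ge\beta>0$.*

(a) *With $n=\lfloor\beta^2d/30^2\rfloor$, we have $K\ge(30/\beta)^n$.*

(b) *If the design is value-regularized and $n=\lfloor\beta^2d/240^2\rfloor\ge1$, then*

$$\log K\ \ge\ \frac{\beta d}{2000}\Big(\frac\beta5\Big)^{1/n}.$$

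Before the proof, we describe how a design that violates these bounds fails. For a transition matrix $P$ on $\Omega$, let $\mathcal M_P$ be the problem with state space $\Omega$, the identity encoding, one action, transitions $P$, and independent fair signs as rewards. It has $Q^*=0$, which all features can represent. Without the projection, its expected update is $v\mapsto M_Pv$, where

$$M_P=\gamma\Phi^*P\Phi-\xi\Sigma-\epsilon I.$$

**Lemma 1.** *Run equation 1 on $\mathcal M_P$ from any fixed $v_0$. Suppose that the sequence $(x_t,\phi_t)_{t\geq 0}$ is independent of the rewards, and that $\phi_t$ converges w.p.1 to a possibly random limit $\phi$. Then the following holds w.p.1 on the event that $M_P$ has a positive real eigenvalue. If $\rho<\infty$, then $\|v_t\|>\rho$ infinitely often. If $\rho=\infty$, then $v_t$ is unbounded.*

The proof is in the appendix. We will derive both bounds of Theorem 1 from the single condition

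$$M_P\text{ has no positive real eigenvalue, for every deterministic }P. \tag{3}$$

By Lemma 1, this condition is necessary even for convergence with stationary features.

The lemma also covers features trained on the sampled inputs alone, such as those of an auto-encoder. Their law does not depend on $P$, and there are finitely many deterministic $P$. So if they converge, and their limit violates a bound of Theorem 1 with positive probability, then one fixed problem $\mathcal M_P$ causes failure with positive probability.

We need two more lemmas. The first shows that condition 3 controls $\Gamma$ not only for the given weight decay, but for every larger one.

**Lemma 2.** *Under condition 3, the operators $T_z=\gamma\Lambda(\xi\Lambda+(\epsilon+z)I)^{-1}$ satisfy $\|T_z\|_{2,1}\le5$ for all $z\ge0$.*

*Proof.* By continuity we may take $z>0$. Write $T=T_z$, and note that $0\preceq T\preceq I$. For deterministic $P$, condition 3 and Sylvester's determinant identity give

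$$0<\det(zI-M_P)=\det\big(\xi\Sigma+(\epsilon+z)I\big)\det(I-PT).$$

The last determinant is affine in each row of $P$. It is therefore positive for every stochastic $P$.

Let $P$ have the row $p$ on a set $B\subseteq\Omega$ and the row $q$ elsewhere, and put $g=1-T1$. Sylvester's identity now gives

$$0<\det\begin{pmatrix}1-pT1_B&-pT1_{B^c}\\-qT1_B&1-qT1_{B^c}\end{pmatrix}=(1-pT1_B)(qg)+(pg)(qT1_B).$$

Taking $B=\emptyset$ shows that $g>0$ everywhere. Next take $p$ to be the point mass at $x$ and $q$ proportional to $g$. Then

$$T1_B(x)<1+g(x)\frac{\langle g,T1_B\rangle}{\|g\|_2^2}\le1+\frac{g(x)}{\|g\|_2}.$$

With $B=\{y:T(x,y)>0\}$, this yields

$$\|T(x,\cdot)\|_1=2T1_B(x)-T1(x)\le2+\frac{2g(x)}{\|g\|_2}+|T1(x)|.$$

The right-hand side has $L^2$ norm at most $5$. $\square$

For a positive semi-definite operator $W$, define

$$G_W(s)=\sum_S\langle\chi_S,W\chi_S\rangle s^{|S|}=\mathbb E\Big[W(X,Y)\prod_{k=1}^d(1+sX_kY_k)\Big],$$

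where $X,Y$ are independent and uniform. This polynomial has non-negative coefficients. The next lemma says that a large linear coefficient forces large later ones.

**Lemma 3.** *Let $W\succeq0$, let $n\ge1$ be an integer, and put $b=\sqrt{n/d}$. For every $\delta\ge b$,*

$$G_W'(0)\le3bd\Big(\|W\|_{2,1}+(b/\delta)^nG_W(\delta)\Big).$$

*Proof.* For real $t$, the product formula gives $|G_W(it)|\le\|W\|_{2,1}e^{dt^2/2}$. Let $p$ be the part of $G_W$ of degree at most $n$. Since the coefficients are non-negative,

$$|G_W(it)-p(it)|\le(b/\delta)^nG_W(\delta)\qquad\text{for }|t|\le b.$$

On this interval, $0\le(1-t^2/b^2)^n\le e^{-dt^2}$. Hence the real polynomial $(1-t^2/b^2)^n\operatorname{Im}p(it)$ is bounded there by $\|W\|_{2,1}+(b/\delta)^nG_W(\delta)$. Its degree is at most $3n$, and its derivative at $0$ is $G_W'(0)$. Bernstein's inequality finishes the proof, as $3n/b=3bd$. $\square$

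*Proof of Theorem 1.* Condition 3 holds by Lemma 1. In each part, put $b=\sqrt{n/d}$.

(a) We may assume $n\ge1$. We have $G_{T_0}'(0)=\bar\gamma d\ge30bd$ and $G_{T_0}(1)=\operatorname{tr}T_0\le K$. Lemmas 2 and 3, with $\delta=1$, give $10\le5+b^nK$. Hence $K\ge b^{-n}\ge(30/\beta)^n$.

(b) Put $\lambda=\xi/\gamma$ and $L=5\lambda$, so that $5\le L\le5/\beta$. Define

$$U=\lambda T_0,\qquad\tilde U=\lambda T_\epsilon,\qquad W=U\tilde U.$$

An eigenvalue $u\in[0,1]$ of $U$ corresponds to the eigenvalue $u/(2-u)$ of $\tilde U$. Therefore

$$W=2\tilde U-U,\qquad\tfrac12U^2\preceq W\preceq U^2 .$$

Lemma 2 gives $\|U\|_{2,1}\le L$ and $\|W\|_{2,1}\le3L$. Thus $W$ is comparable to the square of $U$, yet its norm is of order $L$ rather than $L^2$. This is the source of the stronger bound.

*The linear coefficient of $G_W$ is large.* We claim that

$$\sum_k\|U\chi_k\|_2^2\ge\frac12\sum_k\langle\chi_k,U\chi_k\rangle=\frac{\lambda\bar\gamma d}2 .$$

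If $\epsilon\le\xi\sigma$, this holds because all non-zero eigenvalues of $U$ are at least $1/2$. If $\lambda\bar\gamma\ge1/2$, it holds because the left-hand side is at least $(\lambda\bar\gamma)^2d$, by Cauchy–Schwarz. As $b\le\beta/240$, we obtain

$$G_W'(0)\ge\lambda\beta d/4\ge12Lbd. \tag{4}$$

*The polynomial $G_W$ grows slowly.* Fix $0<\delta\le1$, and write $U_x=U(x,\cdot)$ and $\vartheta=2\delta/(1+\delta)$. We apply hypercontractivity to each $U_x$ and then use Hölder's inequality twice:

$$\begin{aligned}
G_W(\delta)&\le\sum_S\delta^{|S|}\|U\chi_S\|_2^2\le\mathbb E\|U_X\|_{1+\delta}^2\\
&\le\mathbb E\big[\|U_X\|_1^{2(1-\vartheta)}\|U_X\|_2^{2\vartheta}\big]\le L^{2(1-\vartheta)}(\operatorname{tr}U^2)^\vartheta\le L^2K^{2\delta}.
\end{aligned}\tag{5}$$

*Conclusion.* Choose $\delta=ebL^{1/n}$. Then $b\le\delta\le e(\beta/240)(5/\beta)<1$. Substituting inequalities 4 and 5 into Lemma 3 gives

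$$4L\le3L+e^{-n}LK^{2\delta}.$$

Hence $\log K\ge n/(2\delta)=bdL^{-1/n}/(2e)$. Finally, $b\ge\beta/(240\sqrt2)$ and $480\sqrt2\,e<2000$. $\square$

The error bound of [QR] contains a term that remains even when $Q^*$ is representable. We close the section by showing that, at width $e^{o(d)}$, the worst-case error of a stable design approaches that of predicting zero.

**Corollary 1.** *For every stable design there is a $d$-bit problem in which $Q^*$ is one input bit and the limit $Q=\Phi v^*$ satisfies*

$$\|Q^*-Q\|_2\ge1-60\sqrt{(1+\log K)/d}-1/d .$$

*Proof.* Take one action, uniform next states and the reward $x_k$. Then $Q^*=\chi_k$. By Lemma 5 in the appendix, the limit is an equilibrium, so equation 2 reads $Q_k=\Gamma(\chi_k+\gamma\mathbb EQ_k)$. Put $g=\langle1,\Gamma1\rangle$ and $g_k=\langle\chi_k,\Gamma1\rangle$. Solving for $\mathbb EQ_k$ gives

$$\langle\chi_k,Q_k\rangle=\langle\chi_k,\Gamma\chi_k\rangle+\frac{\gamma g_k^2}{1-\gamma g}.$$

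Since $0\preceq\Gamma\preceq I$, we have $\sum_kg_k^2\le g-g^2\le1-\gamma g$. Some $k$ therefore has $\langle\chi_k,Q_k\rangle\le\bar\gamma/\gamma+1/d$. Theorem 1(a) gives $\bar\gamma\le30\sqrt{(1+\log K)/d}$, and $\|\chi_k-Q_k\|_2\ge1-\langle\chi_k,Q_k\rangle$. $\square$

## 4 CONSTRUCTING NON-LINEAR FEATURES

**Theorem 2.** *There is an absolute constant $C$ such that, for $d^{-1/2}\le\beta\le1/10$, there are stable designs with $\bar\gamma\ge\beta$ of each of the following kinds.*

(a) *A value-regularized design with $\log K\le C\beta d$.*

(b) *A design with $\xi=1$ and $\log K\le C\beta^2d\log(1/\beta)$.*

(c) *If $\beta=c/\sqrt d$, with $c\ge1$ fixed and $d$ large enough in terms of $c$, a value-regularized design with $\log K\le d^{1/2-1/(5J)}$, where $J=\lceil200ec^2\rceil$.*

*In each design, $\Gamma$ multiplies every linear function of the input by exactly $\bar\gamma/\gamma$.*

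Theorems 1 and 2 give the table of Section 1. For $\beta\ge\sqrt{(\log d)/d}$ and large $d$, the factor $(\beta/5)^{1/n}$ in Theorem 1(b) is bounded below by an absolute constant. For $\beta=c/\sqrt d$ and large $d$, Theorem 1(b) gives $\log K\ge d^{1/2-1/n}$ with $n=\lfloor(c/240)^2\rfloor$. The choice $c=2400$ gives the exponent $0.49$.

The constructions use the following criterion, proved in the appendix. Here $\Pi$ is the orthogonal projection onto the span of the features.

**Lemma 4.** *A design with $\sigma>0$ is stable if either*

(i) *$\Sigma=\sigma I$ and $\gamma\|\Pi\|_\infty<\xi$, or*

(ii) *$(\gamma+\xi)\|\Lambda\|_\infty<\epsilon$.*

For parts (a) and (c), it suffices to find a subspace $V$ of the required dimension such that

$$\chi_1,\dots,\chi_d\in V,\qquad\|\Pi_V\|_\infty\le\frac1{4\beta}. \tag{6}$$

Indeed, take an orthonormal basis of $V$, scaled by a common factor so that $\|\phi\|\le1$. Take $\xi=\|\Pi_V\|_\infty\ge1$ and any $0<\epsilon\le\xi\sigma$. Then Lemma 4(i) applies, $\Gamma=\Pi_V/(\xi+\epsilon/\sigma)$, and $\bar\gamma\ge\gamma/(2\xi)\ge\beta$.

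For example, the span $\mathcal L$ of the input bits has $\|\Pi_{\mathcal L}\|_\infty=\mathbb E|\sum_kY_k|\le\sqrt d$. So the raw input achieves $\bar\gamma\ge1/(4\sqrt d)$ with $K=d$.

### 4.1 TILE CODING

Split the bits into $m=\lfloor1/(8\beta)\rfloor$ blocks of size at most $\lceil d/m\rceil$. Let $V$ consist of the sums of functions of single blocks. This is the span of a tile coding with one tiling per block.

If $\mathbb E_j$ denotes conditional expectation given block $j$, then

$$\Pi_V=\sum_{j=1}^m\mathbb E_j-(m-1)\mathbb E .$$

Hence $\|\Pi_V\|_\infty\le2m$, and condition 6 holds. Moreover $K\le m2^{\lceil d/m\rceil}$ and $1/(16\beta)\le m\le\sqrt d$. This proves Theorem 2(a).

### 4.2 POLYNOMIAL FEATURES WITH WEIGHT DECAY

Put $\theta=10\beta$ and $J=\lceil2ed\theta^2\rceil$, and define

$$h=\sum_{|S|\le J,\ |S|\text{ odd}}\theta^{|S|}\chi_S .$$

Without the restriction $|S|\le J$, the sum equals $\frac12\prod_k(1+\theta x_k)-\frac12\prod_k(1-\theta x_k)$, whose $L^1$ norm is at most $1$. The omitted terms have squared $L^2$ norm at most $\sum_{j>J}(ed\theta^2/j)^j\le1$. Therefore

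$$\|h\|_1\le2. \tag{7}$$

Take $\xi=1$ and $\epsilon=4/h(1,\dots,1)$. For each set $S$ in the sum, use the feature

$$\phi_S=\tfrac12\sqrt{\epsilon\theta^{|S|}}\,\chi_S.$$

Then $\|\phi(x)\|=1$ and $\Lambda(x,y)=\epsilon h(xy)/4$, where $xy$ is the coordinatewise product. Thus $\|\Lambda\|_\infty\le\epsilon/2$, and Lemma 4(ii) applies. Also $\Gamma\chi_k=\frac\theta{\theta+4}\chi_k$, so $\bar\gamma\ge\theta/10=\beta$.

If $J\le d$, then $K\le(ed/J)^J$. Otherwise $\beta$ exceeds an absolute constant and $K\le2^d$. This proves Theorem 2(b).

### 4.3 DILATED POLYNOMIAL FEATURES

We now turn the kernel $h/\theta$ into an orthogonal projection, by rotating its higher-degree characters into an auxiliary space. This shows that the last factor in Theorem 1(b) cannot be removed.

Fix $c$ and let $d\to\infty$, with implicit constants depending on $c$. Keep $\theta=10c/\sqrt d$, $J$ and $h$ as above. Both $J$ and $d\theta^2$ are now constant.

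*The auxiliary space.* Let $q$ be the power of two in $[\theta^{-1-1/(2J)},\,2\theta^{-1-1/(2J)})$. Set aside bits $1$ and $2$. From the rest, form

$$m=\Big\lfloor\frac{d-2}{q+\log_2(2q)}\Big\rfloor$$

disjoint groups, each with $q$ *data bits* and $\log_2(2q)$ *address bits*. Then

$$mq=(1-o(1))d,\qquad m=\Theta\big(d^{1/2-1/(4J)}\big),\qquad m\theta\to0.$$

The address bits of a group encode, bijectively, one of its data positions and a sign. For a data position $k$, let $z_k(x)$ be that sign if $k$ is selected, and $0$ otherwise. Let $\mathcal G$ be the space of functions $x_1x_2f$, where $f$ depends only on address bits. Then $\dim\mathcal G=(2q)^m$ and $\|\Pi_{\mathcal G}\|_\infty=1$.

Call a set of data positions a *transversal* if it meets each group at most once. For transversals $S$, the functions

$$\zeta_S=x_1x_2\,q^{|S|/2}\prod_{k\in S}z_k$$

are orthonormal in $\mathcal G$. Indeed, two distinct transversals differ in some group. That independent group contributes to their product either zero or a factor of mean zero.

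*The angles.* For $0\le j\le J$, define $\omega_j\in[0,\pi/4]$ by $\sin^2\omega_j=\theta^{j-1}$ if $j\ge3$ is odd, and by $\omega_j=0$ otherwise. Fix $J+1$ distinct points of $[0,1]$. Inverting their Vandermonde matrix gives a signed measure $\nu$ on them with

$$\sin\omega_j\cos\omega_j=q^{-j/2}\int t^j\,d\nu(t) \tag{8}$$

for $0\le j\le J$. In this range $q^j\theta^{j-1}\le2^J\theta^{-3/2}$, so the total variation of $\nu$ is $\|\nu\|=O(\theta^{-3/4})$.

For $j>J$, the square of the right-hand side of equation 8 is at most $O(\theta^{1/(2J)})\,\theta^{j-1}$, uniformly in $j$. We may thus use equation 8 to define $\omega_j\in[-\pi/4,\pi/4]$ for $j>J$. Writing $a_j=\sin^2\omega_j$, we have $a_j=o(1)\,\theta^{j-1}$ uniformly for $j>J$.

*The subspace.* Let $S$ range over the transversals of size at least $3$. The corresponding characters $\chi_S$ are orthogonal to $\mathcal L\oplus\mathcal G$, and this sum is itself orthogonal. Extend the $\zeta_S$ to an orthonormal basis of $\mathcal L\oplus\mathcal G$, and replace each $\zeta_S$ by $\cos\omega_{|S|}\,\zeta_S+\sin\omega_{|S|}\,\chi_S$. Let $V$ be the span of the resulting orthonormal system. Then

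$$\begin{aligned}
\Pi_V={}&\Pi_{\mathcal G}+\Big(\Pi_{\mathcal L}+\sum_Sa_{|S|}\,\chi_S\otimes\chi_S\Big)-\sum_Sa_{|S|}\,\zeta_S\otimes\zeta_S\\
&+\sum_S\sin\omega_{|S|}\cos\omega_{|S|}\,(\chi_S\otimes\zeta_S+\zeta_S\otimes\chi_S).
\end{aligned}$$

The first term has norm $1$. We bound the other three.

The second term has a kernel of the form $\tilde h(xy)$. For each $j\le J$, all but an $o(1)$ fraction of the $j$-sets are transversals. Hence

$$\|\tilde h-h/\theta\|_2^2\le o(1)\sum_j\binom dj\theta^{2j-2}\le o(1)\,\theta^{-2}e^{d\theta^2}.$$

By inequality 7, this term has norm at most $(2+o(1))/\theta$.

For the third term, note that $\|\zeta_S\|_1=q^{-|S|/2}$. Also $|\zeta_S(x)|$ is $q^{|S|/2}$ if $S$ lies among the $m$ selected positions, and $0$ otherwise. So this term has norm at most

$$\sum_{j\ge3}\binom mj\theta^{j-1}\le\frac{e^{m\theta}-1}\theta=o(1/\theta).$$

For the fourth term, equation 8 and $\omega_0=\omega_1=\omega_2=0$ give

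$$\sum_S\sin\omega_{|S|}\cos\omega_{|S|}\,\chi_S(x)\zeta_S(y)=y_1y_2\int\prod_k\big(1+tx_kz_k(y)\big)\,d\nu(t),$$

where the product is over data positions. The product is non-negative, and has mean one in either variable when the other is fixed. So this term has norm at most $2\|\nu\|=o(1/\theta)$.

Altogether $\|\Pi_V\|_\infty\le(1+o(1))/(5\beta)$, and condition 6 holds for large $d$. Finally, $K=d+(2q)^m$, so $\log K=O(d^{1/2-1/(4J)}\log d)$. This proves Theorem 2(c). $\square$

## 5 RELATED WORK

Gordon (1995) tied the convergence of approximate dynamic programming to non-expansion in the maximum norm, and Wang (2026) develops that principle for infinite-dimensional architectures. Melo et al. (2008) instead restrict the data distribution. Convergent regularized schemes were given by Carvalho et al. (2020), Zhang et al. (2021) and Lim & Lee (2024), and Lee & Lim (2026) give a certificate based on the joint spectral radius. These are sufficient conditions for given features. Lemma 4 is of the same kind, and its second condition is close to a condition of Lim & Lee (2024) for a unique fixed point. Lemma 2 is a quantitative converse.

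On the negative side, Manek & Kolter (2022) give examples in which regularized temporal-difference learning has a large bias. Wang et al. (2021) prove exponential sample lower bounds for offline learning. In both works the features are part of the counterexample, whereas in Theorem 1 the learner chooses them. Ghosh & Bellemare (2020) obtain stable representations from the transition matrix, a route that our bounds leave open.

Amit et al. (2020) showed that penalizing the values is equivalent to lowering the discount factor. They noted that this coincides with weight decay for orthonormal features, and compared the two experimentally. Our results separate the two regularizers after optimizing the features for each.

The closest mathematical antecedent is the uniform approximation property of Banach spaces. Figiel et al. (1988) showed that an operator of bounded norm on $L^1$ can need rank exponential in $d$ to fix a given $d$-dimensional subspace. Theorem 1(a) is a quantitative relative of that result for positive semi-definite operators. To our knowledge, the exponent $\beta d$ of Theorem 1(b), its correction near $\beta=1/\sqrt d$, and the resulting separation are new.

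Several techniques are borrowed. Applying Bernstein's inequality to Riesz products follows Pisier's (1980) estimate of the Rademacher projection. Inequality 5 follows the usual proof of the level-$k$ inequalities (O'Donnell, 2014). Odd parts of Riesz products are classical in the theory of Sidon sets. The rotation in Section 4.3 is the standard dilation of a positive contraction to a projection, arranged here to control the $L^\infty$ norm. The appendix uses the o.d.e. method (Borkar, 2008).

## 6 CONCLUSION

For uniform binary inputs, the effective discount guaranteed by [QR] can be raised from below $1/d$ to order $1/\sqrt d$ without any hidden layer. If convergence must hold on every MDP, value regularization cannot improve that order with fewer than $\exp(d^{0.49})$ features. Weight decay gains any constant factor with polynomially many. Under either regularizer, a constant effective discount needs $e^{\Omega(d)}$ features.

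We have not optimized the constants. For value regularization in the window $d^{-1/2}\ll\beta\ll\sqrt{(\log d)/d}$, our bounds show that the least width has $\log K=d^{1/2+o(1)}$, but do not determine $\log K$ up to a constant factor. Other input distributions also remain to be studied.

## APPENDIX: AUXILIARY LEMMAS

Let $f(v)$ be the expected update direction in equation 1 with $\phi_t$ replaced by $\phi$. It is globally Lipschitz, also for $\rho=\infty$. Let $\Psi$ be the flow of $\dot v=f(v)$. Put $\tau_{s,t}=\sum_{j=s}^{t-1}\alpha_j$. Given $\tau>0$, let $N(s)$ be the first $t$ with $\tau_{s,t}\ge\tau$.

**Lemma 5.** *Suppose that $\phi_t\to\phi$ w.p.1. Then, w.p.1, for every $\tau>0$, the recursion restarted from $v$ at time $s$ satisfies*

$$\max_{s\le t\le N(s)}\|v_t-\Psi_{\tau_{s,t}}(v)\|\le o(1)(1+\|v\|)\qquad(s\to\infty),$$

*uniformly in $v$.*

*Proof.* With features $\phi$, the update direction is a finite sum $\sum_iZ_{t,i}f_i(v)$ with globally Lipschitz maps $f_i$. The vector $Z_t$ lists the indicators of the possible transitions and their products with the reward. These vectors are bounded, i.i.d., and do not involve the features. The martingale $\sum_t\alpha_t(Z_t-\mathbb EZ_t)$ converges w.p.1. Fix a sample path on which it converges and $\phi_t\to\phi$.

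Put $y_t=\Psi_{\tau_{s,t}}(v)$. For $s\le t\le N(s)$, both the size and the total variation of $f_i(y_t)$ are $O(1+\|v\|)$. Summation by parts therefore gives

$$\sum_{j=s}^{t-1}\alpha_j\sum_i(Z_{j,i}-\mathbb EZ_{j,i})f_i(y_j)=o(1)(1+\|v\|).$$

Replacing $\phi$ by $\phi_j$ adds an error of the same order. So does replacing the integral of $f$ along the flow by $\sum_j\alpha_jf(y_j)$. Thus $y_t$ satisfies the summed form of equation 1 up to $o(1)(1+\|v\|)$. The update directions are uniformly Lipschitz, so the discrete Grönwall inequality gives the claim. $\square$

*Proof of Lemma 1.* Condition on the states and features, and suppose that $M=M_P$ has a positive real eigenvalue. Let $D_{t,s}$ be the linear map taking $v_s$ to $v_t$ when the rewards and the projection are removed. Lemma 5 gives $D_{N(s),s}\to e^{\tau M}$.

Write $\mathbb R^K=E_+\oplus E_-$, where the two summands are the invariant subspaces of $M$ for eigenvalues with positive and non-positive real part. The range of $M+\epsilon I$ lies in the span of the vectors $\phi(x)$. That span therefore contains an eigenvector in $E_+$, so some state $x^\circ$ has $\phi(x^\circ)\notin E_-$.

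Choose $A$ so large that $\phi(x^\circ)$ is interior to the cone $\mathcal C=\{v_++v_-:\|v_-\|\le A\|v_+\|\}$. For large $\tau$, the matrix $e^{\tau M}$ maps every unit vector of $\mathcal C$ to an interior vector of norm greater than $2$. By compactness, so does $D_{N(s),s}$ for all large $s$. Hence the sequence

$$w^{(s)}=\big(\alpha_sD_{t,s+1}\phi_s(x_s)\,1_{t>s}\big)_t$$

is unbounded for every large $s$ with $x_s=x^\circ$. There are infinitely many such $s$ w.p.1.

Fix $t_0$, and let $\tilde v$ follow the unprojected recursion from $v_{t_0}$. Choose $n$ such indices $s_i\ge t_0$, and condition on all other rewards. As sequences, $\tilde v=w+\sum_ir_{s_i}w^{(s_i)}$ with $w$ fixed.

Each $w^{(s_i)}$ is non-zero modulo the bounded sequences. So some linear functional vanishes on all bounded sequences and on none of the $w^{(s_i)}$. Applying this functional and the Littlewood–Offord inequality shows that $\tilde v$ is bounded with probability $O(n^{-1/2})$. As $n$ is arbitrary, $\tilde v$ is unbounded w.p.1.

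This settles the case $\rho=\infty$. For finite $\rho$, if $\|v_t\|\le\rho$ for all $t\ge t_0$, then $\tilde v$ coincides with $v$ and is bounded. This event has probability zero for each $t_0$. $\square$

*Proof of Lemma 4.* Use the norm $|v|=\|\Phi v\|_\infty$. For a bounded random variable $Z$, conditioning on the input gives

$$\big|\mathbb E[Z\phi(X,A)]\big|\le\|\Lambda\|_\infty\|Z\|_\infty .$$

The expected update is $f(v)=\bar r+\kappa F(v)-\epsilon v$, where $\bar r=\mathbb E[R\phi(X,A)]$, $\kappa=\min\{1,\rho/\|v\|\}$ and

$$F(v)=\gamma\,\mathbb E\big[\phi(X,A)\max_{a'}\phi(X',a')\cdot v\big]-\xi\Sigma v .$$

In case (i), $\Lambda=\sigma\Pi$, and we put $\eta=\xi\sigma$ and $\ell=\gamma\sigma\|\Pi\|_\infty$. In case (ii), we put $\eta=0$ and $\ell=(\gamma+\xi)\|\Lambda\|_\infty$. In both cases $F+\eta I$ is $\ell$-Lipschitz, and $\ell<\eta+\epsilon$.

The map $v\mapsto(\bar r+F(v)+\eta v)/(\eta+\epsilon)$ is thus a contraction. Let $v^*$ be its fixed point, which does not depend on $\rho$. With $\Delta=v-v^*$,

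$$f(v)=\kappa\big[F(v)-F(v^*)+\eta\Delta\big]-(\kappa\eta+\epsilon)\Delta-(1-\kappa)F(v^*).$$

Put $2a=\min\{\epsilon,\ \eta+\epsilon-\ell\}>0$. Along the flow, the upper right derivative of $|\Delta|$ is at most $-2a|\Delta|+(1-\kappa)|F(v^*)|$. For large $\rho$, $\kappa<1$ implies $a|\Delta|\ge|F(v^*)|$. Hence $|\Psi_\tau(v)-v^*|\le e^{-a\tau}|v-v^*|$ for all $v$ and $\tau$.

Choose $\tau$ with $e^{-a\tau}\le1/2$. Lemma 5 gives

$$|v_{N(s)}-v^*|\le\big(\tfrac12+o(1)\big)|v_s-v^*|+o(1).$$

So $v_t\to v^*$ along the times $0,N(0),N(N(0)),\dots$, and Lemma 5 covers the times in between. $\square$
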